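\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,fullpage,times}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Proj}{\mathrm{Proj}}
\DeclareMathOperator{\vol}{vol}

\title{A short proof of the space lower bounds for linear prediction in the streaming model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Kur and Shamir proved that a one-pass algorithm needs $\Omega(d^2)$ bits to find an approximate null vector of $d-1$ Gaussian vectors in $\R^d$, even if it only has to succeed with exponentially small probability. We give a short, self-contained proof. It uses Jensen's inequality, a comparison of two volumes, and tail bounds for the length of a single Gaussian vector. The same argument gives $\Omega(d^2\log(1/\varepsilon))$ bits for error $\varepsilon$, and yields their lower bounds for linear separators and linear regression.
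\end{abstract}

\section{Introduction}

A learner that reads its data once has to decide what to remember before it knows what will be useful. For linear prediction from about $d$ examples in $\R^d$, remembering everything takes roughly $d^2$ bits, while the answer is a single vector. \citet{DKS} showed that a quadratic amount of memory is nevertheless required for each of the following tasks:
\begin{itemize}
\item \textbf{Linear Separators:} Classify correctly all but a small constant fraction of a dataset whose margin is $\Theta(1/\sqrt d)$.
\item \textbf{Linear Regression:} Solve, up to a small constant loss, a normalized consistent system of $d$ equations that arrive in a random order.
\end{itemize}
They obtain both bounds from their main result, which concerns a third task:
\begin{itemize}
\item \textbf{Approximate Null Vectors:} After reading independent standard Gaussian vectors $g_1,\dots,g_{d-1}$, output a unit vector $\hat w$ for which $\frac1d\sum_i(\hat w^\top g_i)^2$ is below a small constant.
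\end{itemize}

The original proof shows that an algorithm cannot afford to confuse two distant subspaces. It relies on a packing of the Grassmannian \citep{Dai}, principal angles, estimates for the extreme and the intermediate singular values of Gaussian matrices \citep{Szarek}, concentration on the sphere, and nets. Two reductions then lead from the packing to Gaussian inputs.

In this paper we prove the theorem at full strength without any of these tools. We fix the state of the memory in the middle of the stream, and run the algorithm from that state on $k=\Theta(d)$ independent second halves. An output that is far from the span of the earlier outputs is unlikely to be a null vector of the first half. An output that is close to this span is unlikely to be a null vector of its own second half. Hence all $k$ runs succeed with probability only $e^{-\Omega(d^2)}$, which is small enough to sum over all memory states.

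The complete proof consists of Claim~\ref{cla:gauss} and Appendix~\ref{app:anv}. It also gives the dependence on the error, at no extra cost. We do not attempt to optimize constants.

\subsection*{Prior Work}

We know of no earlier proof of the null vector theorem other than that of \citet{DKS}. From their paper we take the division of the stream between two parties, the conditioning on the first coordinate of the null vector, and the hard instances for separation and regression. Their theorems are cited by the numbering of the arXiv version.

The devices in our proof have precedents in work on other problems. Moments of order proportional to $d$ pay for a union bound over memory states in the time-space lower bound of \citet{Raz}. \citet[Section~7]{SSV} bound such a moment for Gaussian regression by expanding it into independent copies and orthogonalizing them one at a time. \citet{OpenAI} develops this method for noiseless regression, combining it with bounds on the mass near an affine subspace and with H\"older's inequality over the states. These works bound the number of fresh samples needed to estimate a hidden vector, whereas here the output is judged on the vectors that were actually read.

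In convex optimization, the orthogonal vector game of \citet{MSSV} expresses the principle that $k$ robustly independent null vectors of a random matrix cost about $kd$ bits. \citet{MNS} analyze a related game by separating the vectors that are near a low-dimensional subspace from those that are far from it, as we do. These games allow further queries to the matrix, and require orthogonality up to an error polynomially small in $d$.

Our contribution is to show that independent copies of the second half of the stream reduce the theorem of \citet{DKS} to a single conditional estimate, Lemma~\ref{lem:step}, and that this estimate has an elementary proof.

\paragraph{Paper organization.}
We define the models in Section~\ref{sec:prel}, state the results in Section~\ref{sec:main}, and outline the argument in Section~\ref{sec:summary}. Appendix~\ref{app:aux} proves two standard estimates, and Appendix~\ref{app:proofs} proves the lower bounds for null vectors.

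\section{Preliminaries}\label{sec:prel}

\paragraph{Notations.}
Throughout, $d\ge10$, all functions are measurable, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $\|\cdot\|$ for the Euclidean norm, $\Sp^{d-1}$ for the unit sphere, $e_1$ for $(1,0,\dots,0)$, and $\vol$ for Lebesgue measure on $\R^d$. For a subspace $S$, $\Proj_S$ is the orthogonal projection onto $S$, and $A|_S$ is the restriction of a linear map $A$ to $S$. For linearly independent $v_1,\dots,v_{d-1}$, we let $\ker(v_1,\dots,v_{d-1})$ be a unit vector orthogonal to them, with the sign chosen to make its first coordinate nonnegative.

\paragraph{One-pass low memory algorithms.}
Only the information carried from one sample to the next is charged.

\begin{definition}
A \emph{one-pass algorithm} with $b$ bits starts from a fixed state in $\{0,1\}^b$. At step $i$ it replaces the state by a function of $i$, the state and the $i$th sample. Its output is a function of the final state. In a \emph{randomized} algorithm, all these functions may also depend on a random seed, which is independent of the input and is stored for free.
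\end{definition}

The samples arrive in a \emph{random order} if their joint distribution is invariant under permutations.

\paragraph{One sided communication protocols.}
Here the input is divided between two parties.

\begin{definition}
In a \emph{one-sided protocol} with $b$ bits, the first party sends a message in $\{0,1\}^b$, which is a function of its input. The output is a function of this message and of the second party's input. In a \emph{randomized} protocol, both functions may also depend on a shared random seed, independent of the inputs.
\end{definition}

Cutting the stream at any fixed place turns a one-pass algorithm into a one-sided protocol with the same number of bits: the message is the state at the cut. Lower bounds for protocols therefore apply to algorithms. Success probabilities are always taken over both the input and the seed.

\paragraph{Linear separators and margin.}
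A unit vector $w$ classifies $(x,y)\in\Sp^{d-1}\times\{-1,1\}$ correctly if $y\,w^\top x>0$. The \emph{margin} of a dataset $((x_i,y_i))_i$ is $\max_{w\in\Sp^{d-1}}\min_i y_i\,w^\top x_i$.

\section{Main Results}\label{sec:main}

We begin with null vectors, and then deduce the bounds for the two prediction problems.

\subsection{The approximate null vector problem (ANV)}

In the next two theorems, the first party of a protocol holds the first $\lfloor d/2\rfloor$ vectors and the second party holds the rest.

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$. Let $g_1,\dots,g_{d-1}$ be independent $\N(0,I_d)$ vectors, and let $\A$ be a randomized one-pass algorithm or one-sided protocol. Suppose that, with probability at least $e^{-d}$, its output $\hat w\in\Sp^{d-1}$ satisfies
\[
\frac1d\sum_{i=1}^{d-1}(\hat w^\top g_i)^2\le\varepsilon .
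\]
Then $\A$ uses $\Omega(d^2\log(1/\varepsilon))$ bits.
\end{theorem}

Taking $\varepsilon=\varepsilon_0$ gives Theorem~1 of \citet{DKS}, together with its communication version. The proof is in Appendix~\ref{app:anv}.

\begin{remark}
The bound is tight when $\varepsilon\le1/d$. Round every entry to a multiple of $\sqrt{\varepsilon/d}$, and output an exact unit null vector of the rounded vectors. Its error is at most $\varepsilon$, and with high probability $O(d^2\log(d/\varepsilon))$ bits suffice.
\end{remark}

The applications use a variant in which the null vector is correlated with $e_1$. We also allow a constant fraction of the vectors to be ignored, which shortens the reduction to linear separators.

\begin{theorem}\label{thm:cond}
There is an absolute constant $0<c_1\le1$ such that the following holds for all $0<c_f\le1/2$. Draw $\theta_1,\dots,\theta_{d-1}$ independently and uniformly from $\Sp^{d-1}$, and condition on the event $e_1^\top\ker(\theta_1,\dots,\theta_{d-1})\ge c_f$. Let $\A$ be a randomized one-pass algorithm or one-sided protocol with output $\hat w\in\Sp^{d-1}$. Suppose that, with probability at least $e^{-d}$, there is a set $I\subseteq\{1,\dots,d-1\}$ omitting at most $d/10$ indices for which
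\begin{equation}\label{eq:cond}
\sum_{i\in I}(\hat w^\top\theta_i)^2\le c_1 .
\end{equation}
Then $\A$ uses $\Omega(d^2)$ bits.
\end{theorem}

This contains Theorem~2 of \citet{DKS}, in which no index is omitted. It is proved in Appendix~\ref{app:cond}. Both theorems come from the following lemma.

\begin{lemma}\label{lem:comm}
Let $0<\eta\le1/2$, and let $A,B$ be independent $n\times d$ matrices with independent $\N(0,1/n)$ entries. Consider a randomized one-sided protocol with $b$ bits, in which the first party holds $A$ and the second holds $B$. Its output $\hat w\in\Sp^{d-1}$ satisfies
\[
\Pr\big[\|A\hat w\|\le\eta^5\ \text{and}\ \|B\hat w\|\le\eta^5\big]\le 4^{b/n}\beta,
\qquad\text{where }\beta=2^d(16\eta)^n .
\]
\end{lemma}

\subsection{Linear separators (LSP)}

The next statement gives Theorems~3 and~4 of \citet{DKS}. We use the examples that they construct for exact separation. Since Theorem~\ref{thm:cond} tolerates omitted indices, mistakes can be handled without a uniform convergence argument.

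\begin{theorem}\label{thm:lsp}
For every $m\ge d$ there is a distribution over datasets of $2m$ labeled unit vectors, with margin $\Theta(d^{-1/2})$, that has the following property. Let $\A$ be a randomized one-pass algorithm, or a randomized one-sided protocol whose first party holds the first $m$ examples. If, with probability at least $e^{-d}$, the output of $\A$ classifies at least $(1-\frac1{40})2m$ examples correctly, then $\A$ uses $\Omega(d^2)$ bits.
\end{theorem}

\begin{proof}
Take the input of Theorem~\ref{thm:cond} with $c_f=1/2$, and let $\tau=\sqrt{c_1/d}\le1/2$. Each party replaces each of its vectors $\theta_i$ by the two examples
\[
\left(\frac{\theta_i+y\tau e_1}{\|\theta_i+y\tau e_1\|},\ y\right),\qquad y\in\{-1,1\}.
\]
It now has at most $d$ examples, and it repeats them cyclically until it has $m$. Every example appears at least $\lfloor m/d\rfloor\ge m/(2d)$ times. For every unit vector $w$,
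\begin{equation}\label{eq:pair}
\min_{y=\pm1}\ y\,w^\top(\theta_i+y\tau e_1)=\tau\,w^\top e_1-|w^\top\theta_i| .
\end{equation}
This is always at most $\tau$, and it is at least $\tau/2$ for $w=\ker(\theta_1,\dots,\theta_{d-1})$. The norms $\|\theta_i+y\tau e_1\|$ lie in $[1/2,2]$, so the margin lies in $[\tau/4,2\tau]$.

Suppose that $\hat w$ makes at most $m/20$ mistakes. Then it errs on at most $d/10$ of the examples before repetition. So for all but at most $d/10$ indices $i$, both examples of $\theta_i$ are classified correctly, and (\ref{eq:pair}) gives $|\hat w^\top\theta_i|\le\tau$. Summing over these indices gives (\ref{eq:cond}), and Theorem~\ref{thm:cond} for protocols completes the proof.
\end{proof}

Without the repetition, the same proof gives their Theorem~5, on the exact separation of $2d-2$ examples.

\subsection{Linear regression (LR)}

The last statement is Theorem~6 of \citet{DKS}. The reduction is theirs, and we include it for completeness.

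\begin{theorem}\label{thm:lr}
There is a distribution over systems $Xw=y$ of $d$ equations in $d$ unknowns, arriving in a random order, with the following properties. The rows of $X$ are unit vectors, $\|y\|\le1$, and there is a solution of norm at most $1$. Every randomized one-pass algorithm that achieves $\|X\hat w-y\|^2\le c_1/16$ with probability at least $e^{-d}$ uses $\Omega(d^2)$ bits.
\end{theorem}

\begin{proof}
Take the input of Theorem~\ref{thm:cond} with $c_f=1/2$. List the equations $\theta_i^\top w=0$, and use the seed to insert $e_1^\top w=1/2$ at a uniformly random position. The $\theta_i$ are exchangeable, so the order is random. If $w^*=\ker(\theta_1,\dots,\theta_{d-1})$, then $w^*/(2e_1^\top w^*)$ is a solution of norm at most $1$.

A loss of at most $c_1/16\le1/16$ forces $\|\hat w\|\ge e_1^\top\hat w\ge1/4$. Hence $\hat w/\|\hat w\|$ satisfies (\ref{eq:cond}) with no index omitted, and Theorem~\ref{thm:cond} applies.
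\end{proof}

\section{Proof summary}\label{sec:summary}

\paragraph{Proof sketch of Lemma~\ref{lem:comm}.}
The message does not depend on $B$, so it can be reused with independent copies $B_1,\dots,B_k$, where $k=\lceil n/2\rceil$. If one run succeeds with probability $p$, then all $k$ runs succeed with probability at least $p^k$, by Jensen's inequality. On the other hand, we show the following:
\begin{center}
\emph{For a fixed message, each run succeeds with probability at most $\beta$,\\ even given that all the earlier runs succeeded.}
\end{center}
Summing over the messages gives $p^k\le2^b\beta^k$, and the lemma follows. We never condition on a message being sent, so $A$ remains Gaussian throughout.

To see why the statement holds, let $S$ be the span of the earlier outputs. The earlier successes involve $A$ only through $A|_S$. If the new output $w$ is far from $S$, then $Aw$ contains a fresh Gaussian term, and is unlikely to be small. It remains to rule out that the new copy of $B$ has an approximate null vector near $S$. If it has one, then most small perturbations of that vector are approximate null vectors too, and they fill a set of noticeable volume near $S$. By Fubini's theorem, the expected volume of all such vectors is much smaller.

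\paragraph{Deducing Theorems~\ref{thm:main} and~\ref{thm:cond}.}
Theorem~\ref{thm:main} is Lemma~\ref{lem:comm} after rescaling, with $n$ proportional to $d$. For Theorem~\ref{thm:cond}, we remove the conditioning, restore the Gaussian lengths and take a union bound over $I$. Each of these steps costs a factor $e^{O(d)}$ in probability, which is absorbed by choosing a smaller constant $\eta$.

\begin{thebibliography}{9}

\bibitem[Dagan et~al.(2019)]{DKS}
Y.~Dagan, G.~Kur and O.~Shamir.
Space lower bounds for linear prediction in the streaming model.
In \emph{COLT}, PMLR 99:929--954, 2019. arXiv:1902.03498.

\bibitem[Dai et~al.(2007)]{Dai}
W.~Dai, B.~Rider and Y.~Liu.
Volume growth and general rate quantization on Grassmann manifolds.
In \emph{IEEE GLOBECOM}, 2007.

\bibitem[Marsden et~al.(2022)]{MSSV}
A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant.
Efficient convex optimization requires superlinear memory.
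In \emph{COLT}, 2022. arXiv:2203.15260.

\bibitem[Menart et~al.(2026)]{MNS}
M.~Menart, A.~Nikolov and O.~Shamir.
Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory.
arXiv:2607.24827, 2026.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI.
Memory and precision in noiseless Gaussian regression.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Raz(2017)]{Raz}
R.~Raz.
A time-space lower bound for a large class of learning problems.
In \emph{FOCS}, 2017.

\bibitem[Sharan et~al.(2019)]{SSV}
V.~Sharan, A.~Sidford and G.~Valiant.
Memory-sample tradeoffs for linear regression with small error.
In \emph{STOC}, 2019. arXiv:1904.08544.

\bibitem[Szarek(1990)]{Szarek}
S.~J. Szarek.
Spaces with large distance to $\ell_\infty^n$ and random matrices.
\emph{American Journal of Mathematics}, 112(6):899--942, 1990.

\end{thebibliography}

\appendix

\section{Auxiliary Mathematical results}\label{app:aux}

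Both claims are standard. The second is needed only for Theorem~\ref{thm:cond}.

\begin{claim}\label{cla:gauss}
Let $g\sim\N(0,I_n/n)$. For all $a\in\R^n$ and $r>0$,
\[
\Pr[\|a+g\|\le r]\le(2r)^n
\qquad\text{and}\qquad
\Pr[\|g\|\ge1/r]\le(2r)^n .
\]
\end{claim}

\begin{proof}
The density of $a+g$ is at most $(n/2\pi)^{n/2}$, so the first probability is at most
\[
\Big(\frac{n}{2\pi}\Big)^{n/2}\int_{\R^n}e^{\frac n2(1-\|x\|^2/r^2)}\,dx=(\sqrt e\,r)^n .
\]
Since $\E e^{n\|g\|^2/4}=2^{n/2}$, Markov's inequality bounds the second probability by $(\sqrt2\,e^{-1/(4r^2)})^n$. Finally, $e^{1/(4r^2)}\ge1+1/(4r^2)\ge1/r$.
\end{proof}

\begin{claim}\label{cla:cap}
If $\theta$ is uniform on $\Sp^{d-1}$, then $\Pr[|e_1^\top\theta|\ge1/2]\ge e^{-2d}$.
\end{claim}

\begin{proof}
Write $\theta=h/\|h\|$ with $h\sim\N(0,I_d)$. The events $\sqrt d\le h_1\le\sqrt d+1$ and $\sum_{i\ge2}h_i^2\le2d$ are independent, and together they imply $(e_1^\top\theta)^2\ge1/3$. Their probabilities are at least $e^{-d-1}/\sqrt{2\pi}$ and $1/2$, and the product of these is at least $e^{-2d}$.
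\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Approximate null vector problem (Theorem~\ref{thm:main})}\label{app:anv}

Let $A,B,\eta,\beta$ be as in Lemma~\ref{lem:comm}, and let $g\sim\N(0,I_n/n)$. For a fixed $x\in\R^d$, both $Ax$ and $Bx$ are distributed as $\|x\|g$. We say that a unit vector $w$ \emph{solves} $(A,B)$ if $\|Aw\|\le\eta^5$ and $\|Bw\|\le\eta^5$.

\begin{lemma}\label{lem:step}
Let $S\subseteq\R^d$ be a fixed subspace of dimension $\ell\le n/2$, and let $w\in\Sp^{d-1}$ be a function of $B$ alone. Conditioned on any value of $A|_S$, the probability that $w$ solves $(A,B)$ is at most $\beta$.
\end{lemma}

\begin{proof}
Let $\delta=\eta^4$, and write $w=u+v$ with $u\in S$ and $v\in S^\perp$. It suffices to bound the conditional probabilities of the two events
\[
F_{\mathrm{far}}=\{\|v\|\ge\delta,\ \|Aw\|\le\eta^5\},
\qquad
F_{\mathrm{near}}=\{\|v\|<\delta,\ \|Bw\|\le\eta^5\}.
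\]

\emph{Far from $S$.} Condition also on $B$, and assume $\|v\|\ge\delta$. Now $Au$ and $v$ are fixed. Since $A|_{S^\perp}$ is independent of $(A|_S,B)$, the vector $Av$ is still distributed as $\|v\|g$. By Claim~\ref{cla:gauss}, $F_{\mathrm{far}}$ has conditional probability at most $(2\eta^5/\delta)^n=(2\eta)^n$.

\emph{Near $S$.} The event $F_{\mathrm{near}}$ depends only on $B$, so we may ignore the conditioning. Define
\[
D(r,t)=\{x\in\R^d:\ \|\Proj_S(x)\|\le r,\ \|\Proj_{S^\perp}(x)\|\le t\},
\]
whose volume is proportional to $r^\ell t^{d-\ell}$, and
\[
T_B=\{x\in D(2,2\delta):\ \|x\|\ge1/2,\ \|Bx\|\le3\eta^3\}.
\]
A fixed $x$ belongs to $T_B$ with probability at most $\Pr[\|g\|\le6\eta^3]\le(12\eta^3)^n$. By Fubini's theorem, $\E\vol T_B\le(12\eta^3)^n\vol D(2,2\delta)$.

Let $z$ be uniform in $D(\delta,\delta)$ and independent of $B$. Given $B$, the point $w+z$ is uniform in a translate of $D(\delta,\delta)$. Therefore
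\[
\Pr[w+z\in T_B]
\le\frac{\E\vol T_B}{\vol D(\delta,\delta)}
\le(12\eta^3)^n\,2^d\delta^{-\ell}
\le2^d(12\eta)^n,
\]
where we used $\delta^{-\ell}\le\eta^{-2n}$. Since $\|z\|\le2\delta=2\eta^4$, Claim~\ref{cla:gauss} also gives
\[
\Pr[\|Bz\|>2\eta^3]\le\Pr[\|g\|\ge1/\eta]\le(2\eta)^n .
\]
If $F_{\mathrm{near}}$ holds and $\|Bz\|\le2\eta^3$, then $w+z\in T_B$. Indeed, $w+z$ lies in $D(2,2\delta)$, its norm is at least $1-2\delta\ge1/2$, and $\|B(w+z)\|\le\eta^5+2\eta^3\le3\eta^3$. Hence $\Pr[F_{\mathrm{near}}]\le2^d(12\eta)^n+(2\eta)^n$.

The two bounds add up to $2^d(12\eta)^n+2(2\eta)^n\le2^d(16\eta)^n=\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
It suffices to prove the bound for each value of the seed. So let the message be $f(A)\in\{0,1\}^b$, and let $o(B,s)$ be the output on message $s$. For each $s\in\{0,1\}^b$, define
\[
q_s(A)=\Pr_B\big[o(B,s)\text{ solves }(A,B)\big].
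\]
The success probability is $p=\E\,q_{f(A)}(A)$. With $k=\lceil n/2\rceil$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
p^k\le\E\big[q_{f(A)}(A)^k\big]\le\sum_{s\in\{0,1\}^b}\E\big[q_s(A)^k\big].
\end{equation}
Fix $s$. Let $B_1,\dots,B_k$ be copies of $B$, independent of each other and of $A$. Let $w_j=o(B_j,s)$, and let $E_j$ be the event that $w_j$ solves $(A,B_j)$. Given $A$, these events are independent and each has probability $q_s(A)$, so
\[
\E\big[q_s(A)^k\big]=\Pr[E_1\cap\dots\cap E_k].
\]
For $j\le k$, condition on $B_1,\dots,B_{j-1}$. This leaves the distribution of $(A,B_j)$ unchanged, and fixes the subspace $S=\mathrm{span}(w_1,\dots,w_{j-1})$, of dimension at most $k-1\le n/2$. The events $E_1,\dots,E_{j-1}$ are now determined by $A|_S$. Applying Lemma~\ref{lem:step} and averaging, we get
\[
\Pr[E_1\cap\dots\cap E_j]\le\beta\,\Pr[E_1\cap\dots\cap E_{j-1}].
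\]
Thus every term of the sum in (\ref{eq:jensen}) is at most $\beta^k$, and $p\le2^{b/k}\beta\le4^{b/n}\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\A$ is a protocol with $b$ bits. Let $n=\lceil d/4\rceil$, and let $I$ be any fixed set of indices that contains at least $n$ indices of each party. Choose $n$ such indices from each party, and let the corresponding vectors $g_i/\sqrt n$ be the rows of $A$ and of $B$, respectively. The remaining vectors are independent of $(A,B)$, so we may treat them as part of the shared seed.

If $\frac1d\sum_{i\in I}(\hat w^\top g_i)^2\le\varepsilon$, then $\|A\hat w\|^2+\|B\hat w\|^2\le4\varepsilon$. Set $\eta=(4\varepsilon)^{1/10}$, and take $\varepsilon_0$ small enough that $256\eta\le\varepsilon^{1/20}\le1$ whenever $\varepsilon\le\varepsilon_0$. Since $2^d\le16^n$, Lemma~\ref{lem:comm} gives
\begin{equation}\label{eq:final}
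\Pr\Big[\frac1d\sum_{i\in I}(\hat w^\top g_i)^2\le\varepsilon\Big]
\le4^{b/n}(256\eta)^n
\le2^{8b/d}\,\varepsilon^{d/80}.
\end{equation}
For $I=\{1,\dots,d-1\}$, the left-hand side is at least $e^{-d}$. Hence
\[
b\ge\frac{d^2}{8}\Big(\frac{\log_2(1/\varepsilon)}{80}-\log_2e\Big),
\]
which is $\Omega(d^2\log(1/\varepsilon))$ when $\varepsilon_0$ is small enough.
\end{proof}

\subsection{The conditioned variant (Theorem~\ref{thm:cond})}\label{app:cond}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Again, let $\A$ be a protocol with $b$ bits. Draw independent $g_1,\dots,g_{d-1}\sim\N(0,I_d)$, and run $\A$ on the vectors $\theta_i=g_i/\|g_i\|$. By rotation invariance, the line orthogonal to them is uniformly distributed. By Claim~\ref{cla:cap}, the event on which the theorem conditions has probability at least $e^{-2d}$. So $\A$ succeeds on this unconditioned input with probability at least $e^{-3d}$.

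The lengths $\|g_i\|$ are independent of each other, of the directions and of the seed. By Markov's inequality, each satisfies $\|g_i\|^2\le2d$ with probability at least $1/2$. Therefore, with probability at least $2^{-d}e^{-3d}\ge e^{-4d}$, some set $I$ omitting at most $d/10$ indices satisfies
\[
\frac1d\sum_{i\in I}(\hat w^\top g_i)^2\le2c_1 .
\]
There are at most $2^d$ such sets, and each contains at least $d/2-1-d/10\ge d/4$ indices of each party. If $2c_1\le\varepsilon_0$, then (\ref{eq:final}) and a union bound give
\[
e^{-4d}\le2^d\,2^{8b/d}\,(2c_1)^{d/80}.
\]
Choosing $c_1$ so that also $(2c_1)^{1/80}\le e^{-4}/4$, we conclude that $b\ge d^2/8$.
\end{proof}

\end{document}
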